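# One Gap, One Equilibrium: A Short Proof of the Camouflage Theorem under Civil Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the one-period insider trading model of Ma, Xia, and Zhang, with a binary asset value, Gaussian liquidity orders, a convex hazard rate of prosecution, and penalties proportional to illicit profit. We give a short, self-contained proof of their main theorem, covering existence for every population size, the value of the stealth index $\gamma$, and the convergence rates for $\gamma<1/2$. A covariance identity shows that the insider's relative price impact increases with the gap between the anticipated buy and sell orders, so that equilibrium reduces to one strictly monotone equation. Under the same hypotheses, the argument also gives uniqueness in pure strategies, both for finite populations and at $\gamma=1/2$, and an explicit constant in the rates.

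**Keywords:** Kyle model; civil penalties; stealth index; equilibrium uniqueness; covariance identity

## 1 Introduction

The purpose of this paper is to derive the main theorem of Ma, Xia, and Zhang (2025, Thm. 4.1) from a monotonicity property of price impact. In their model, an insider hides an order among those of $N$ liquidity traders and forfeits a multiple of his profit if prosecuted. Their theorem gives an equilibrium for every $N$, identifies the scale $N^\gamma$ at which a limiting equilibrium exists, and bounds the distance to that limit when $\gamma<1/2$.

The framework descends from Kyle (1985). Legal penalties were studied within it by Carré, Collin-Dufresne, and Gabriel (2022) and Kacperczyk and Pagnotta (2024), and Qiao and Xia (2026) have since carried the large-population model to continuous time. Without penalties, Monteiro and Tourky (2026) proved uniqueness for a Gaussian asset value, and they credit Cho and El Karoui (2000) with a unique equilibrium for a Bernoulli value. For binary values, Sonntag (2026) reports existence at every prior, as well as uniqueness among symmetric pure profiles in the symmetric auction. The penalty-free binary auction appears below as one limiting case, for which we claim no new conclusion.

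The only earlier proof of the full theorem known to us is the original one (Ma, Xia, and Zhang (2025), App. B). It obtains log-concavity of the insider's profit from the Prékopa–Leindler theorem. It then solves the seller's first-order condition in terms of the gap between the two orders, and locates a sign change of the buyer's condition along the resulting curve. The limit in which legal risk disappears needs a second existence proof, based on asymptotics of logistic-Gaussian integrals. The rates come from uniform convergence of the first-order conditions and a localization argument.

We retain two ideas from that proof, namely log-concavity and the gap as a parameter, and our treatment of the inadmissible values of $\gamma$ condenses theirs. The new ingredient is identity (A.3), which implies that *both* order sizes solving the first-order conditions decrease with the gap. It leads to the following simplifications:

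- A single monotone equation handles every finite population and both limits with $\gamma=1/2$. No integral asymptotics are needed, and uniqueness follows along with existence.
- The convergence rate is read directly from the equilibrium conditions, for all $N$ at once.
- Only calculus is used. No result of the original paper is invoked, nor any theorem on log-concave functions.

Two classical devices also enter. Solving for individual quantities in terms of their sum is familiar from Cournot theory (Selten (1970) and Szidarovszky and Yakowitz (1977)). Writing the derivative of a mean as a covariance is standard for exponential families, and Monteiro and Tourky (2026, Lem. 2.5) use it to show that Kyle prices are increasing.

Sections 2 and 3 recall the definitions, and Section 4 states the theorem. Appendix A contains its entire proof.

## 2 The market with legal risk

An asset has value $V\in\{0,1\}$, with $\mathbb P\{V=1\}=p\in(0,1)$, and we put $q:=(1-p)/p$. The $N$ **liquidity traders** submit the total order $\sqrt N W$, where $W\sim\mathrm{Normal}(0,\sigma^2)$ is independent of $V$ and $\sigma>0$. The **insider** knows $V$ and orders $Z(V)$, so a (pure) strategy is a pair $Z=(Z(0),Z(1))\in\mathbb R^2$. The **market maker** sees only the sum of these orders. We write $\mathbb R_0:=(-\infty,0)$ and $\mathbb R_1:=(0,\infty)$.

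### 2.1 Prosecution and penalties

An order $z$ is prosecuted with probability $1-e^{-\lambda(N^{-\beta}z)}$. Here $\beta\ge0$, and the **hazard rate** $\lambda:\mathbb R\to[0,\infty)$ is continuous with $\lambda(0)=0$. (Continuity at the origin is implicit in the original paper and is used throughout its Appendix B.) Prosecution costs the insider $\chi\geq1$ times any positive profit. Against a price function $P$, his payoff in state $v$ is therefore

$$
J_N(P;z,v):=\mathbb E\Big[X-\chi\big(1-e^{-\lambda(N^{-\beta}z)}\big)X^+\Big],\qquad X:=\big(v-P(\sqrt NW+z)\big)z .
$$

Suppose that $0\le P\le1$. For $z\notin\mathbb R_v$ we have $X\le0$, and the payoff is nonpositive. For $z\in\mathbb R_v$ we have $X\ge0$, and the payoff factorizes:

$$
J_N(P;z,v)=|z|\,\Lambda(N^{-\beta}z)\;\mathbb E\big|v-P(\sqrt NW+z)\big|,\qquad \Lambda:=\chi e^{-\lambda}-(\chi-1). \tag{2.1}
$$

### 2.2 Finite-population equilibrium

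By Bayes' rule, the conditional mean of $V$ given $\sqrt NW+Z(V)=y$ is

$$
P_N(Z;y)=\bigg[1+q\exp\bigg(-\frac{(Z(1)-Z(0))\,(2y-Z(0)-Z(1))}{2N\sigma^2}\bigg)\bigg]^{-1}\in(0,1). \tag{2.2}
$$

**Definition 2.1.** A pair $(Z_N^*,P_N^*)$ is an *equilibrium* if $P_N^*=P_N(Z_N^*;\cdot)$ and, for both values of $v$, the order $Z_N^*(v)$ maximizes $J_N(P_N^*;\cdot,v)$ over $\mathbb R$.

## 3 The large-population limit

Fix a candidate **stealth index** $\gamma\ge0$ and put $\bar\gamma:=\max\{\gamma,1/2\}$. Insider orders are now measured in units of $N^\gamma$, and the total order flow in units of $N^{\bar\gamma}$. For $\tilde Z\in\mathbb R_0\times\mathbb R_1$ with midpoint $c:=(\tilde Z(0)+\tilde Z(1))/2$, define

$$
\tilde P^\gamma_\infty(\tilde Z;y):=
\begin{cases}
p,&\gamma<1/2,\\
P_1(\tilde Z;y),&\gamma=1/2,\\
\mathbf 1_{\{y>c\}}+p\,\mathbf 1_{\{y=c\}},&\gamma>1/2.
\end{cases} \tag{3.1}
$$

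This is the pointwise limit of $P_N(N^\gamma\tilde Z;N^{\bar\gamma}y)$, as one reads from the exponent in (2.2). The limiting payoff against a price function $\tilde P$ is

$$
\tilde J^\gamma_\infty(\tilde P;z,v):=\lim_{N\to\infty}N^{-\gamma}J_N\big(\tilde P(N^{-\bar\gamma}\,\cdot);N^\gamma z,v\big),\qquad z\in\mathbb R_v .
$$

**Definition 3.1.** A pair $(\tilde Z^*_\gamma,\tilde P^*_\gamma)$ with $\tilde Z^*_\gamma\in\mathbb R_0\times\mathbb R_1$ is a *$\gamma$-limiting equilibrium* if $\tilde P^*_\gamma=\tilde P^\gamma_\infty(\tilde Z^*_\gamma;\cdot)$ and, for both values of $v$, the order $\tilde Z^*_\gamma(v)$ maximizes $\tilde J^\gamma_\infty(\tilde P^*_\gamma;\cdot,v)$ over $\mathbb R_v$ with a nonzero maximal value.

## 4 Main result: Civil penalties

The following condition is Assumption 4.1 of Ma, Xia, and Zhang (2025). It requires neither symmetry nor a second derivative.

**Assumption 4.1.** On each of $\mathbb R_0$ and $\mathbb R_1$, the function $\lambda$ is convex and of class $C^1$, and $z\lambda'(z)>0$.

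**Theorem 4.1.** *In the model of Section 2, Assumption 4.1 implies the following.*

*(i) For each $N\ge1$ there is exactly one equilibrium $(Z_N^*,P_N^*)$.*

*(ii) A $\gamma$-limiting equilibrium exists if and only if $\gamma=\min\{\beta,1/2\}$. It is then unique, and $\tilde P^*_\gamma\equiv p$ if $\gamma<1/2$.*

*(iii) Suppose that $\gamma=\beta<1/2$. Put $a:=\tilde Z^*_\gamma(1)-\tilde Z^*_\gamma(0)$ and $K:=(1+a)^3/\sigma^2$. For all $N\ge1$, $v\in\{0,1\}$, and $y\in\mathbb R$,*

$$
\big|N^{-\gamma}Z_N^*(v)-\tilde Z^*_\gamma(v)\big|\le KN^{2\gamma-1}, \tag{4.1}
$$

$$
|P_N^*(y)-p|\le K\big(|y|N^{\gamma-1}+N^{2\gamma-1}\big), \tag{4.2}
$$

*and, almost surely,*

$$
\big|P_N^*(\sqrt NW+Z_N^*(V))-p\big|\le K\big(|W|N^{\gamma-\frac12}+N^{2\gamma-1}\big)\le K(|W|+1)N^{\gamma-\frac12}. \tag{4.3}
$$

This contains the whole of the original theorem. The additions are uniqueness in (i), uniqueness in (ii) at $\gamma=1/2$, and the value of $K$, which depends only on $\sigma$, $\lambda$, and $\chi$.

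The proof has a direct economic reading. By (2.1), the payoff is a volume adjusted for legal risk, multiplied by an expected margin per share. At an optimum, the relative gain in the first factor equals the relative loss in the second, which we call the *relative price impact*. A wider anticipated gap between the two orders raises this impact, so both order sizes shrink. The sizes must also add up to the gap, and this happens exactly once.

The next example, verified in Appendix B, shows that the exponent in (4.1) cannot be improved in general.

**Example 4.1.** Let $p=1/2$, $\chi=1$, and $\lambda(z)=z^2$. Then

$$
N^{-\beta}|Z_N^*(v)|=\big(2+\sigma^{-2}N^{2\beta-1}\big)^{-1/2},\qquad v\in\{0,1\}.
$$

For $\beta<1/2$, the distance to the limit $1/\sqrt2$ has exact order $N^{2\beta-1}$.

## 5 Conclusions

With civil penalties and a convex hazard rate, the binary-Gaussian equilibrium is governed by three properties of the relative price impact. Its monotonicity in the insider's own order makes the first-order conditions sufficient. Its monotonicity in the anticipated gap gives existence and uniqueness. The fact that it lies between zero and the normalized gap gives the convergence rate. The argument relies on the product form (2.1), so we make no claim about the extension to additive criminal penalties in the supplement of the original paper.

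## Appendix A. Proof of Theorem 4.1

Two lemmas describe the two factors of the payoff. The first concerns the expected margin. Let $\varphi$ be the standard normal density.

**Lemma A.1.** *Fix $\rho>0$. For $\zeta>0$ and $u\in\mathbb R$, define*

$$
m_\zeta(y):=\frac1{1+\rho e^{\zeta y+\zeta^2/2}},\qquad
M(\zeta,u):=\int_{\mathbb R} m_\zeta(y)\varphi(y-u)\,\mathrm dy=\int_{\mathbb R} m_\zeta(w+u)\varphi(w)\,\mathrm dw, \tag{A.1}
$$

*and $k:=-\partial_u\log M$. Then $k$ is smooth, and*

$$
0<k(\zeta,u)<\zeta,\qquad \partial_uk(\zeta,u)\ge0,\qquad \partial_\zeta k(\zeta,0)\ge0 .
$$

**Proof.** Every derivative of $m_\zeta(y)$ is bounded by a polynomial in $|y|$, locally uniformly in $\zeta$. Thus $M>0$ is smooth, and we may differentiate under the integrals.

Let $\langle\cdot\rangle$ and $\operatorname{Cov}$ denote mean and covariance in the variable $y$ under the probability density $m_\zeta(y)\varphi(y-u)/M$. The function $n:=1-m_\zeta$ takes values in $(0,1)$ and increases with $y$, so

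$$
\operatorname{Cov}(n,y)=\big\langle\big(n(y)-n(\langle y\rangle)\big)\big(y-\langle y\rangle\big)\big\rangle\ge0 .
$$

Moreover, $\partial_y\log m_\zeta=-\zeta n$ and $\partial_\zeta\log m_\zeta=-(y+\zeta)n$. Differentiating the two integrals in (A.1) with respect to $u$ gives

$$
k=u-\langle y\rangle=\zeta\langle n\rangle, \tag{A.2}
$$

whence $0<k<\zeta$.

By the quotient rule, differentiating the mean of a fixed function with respect to a parameter yields its covariance with the logarithmic derivative of the weight $m_\zeta(y)\varphi(y-u)$. The second expression in (A.2) therefore gives $\partial_uk=\zeta\operatorname{Cov}(n,y)\ge0$. At $u=0$ we have $\langle y\rangle=-k$, and the first expression gives

$$
\begin{aligned}
\partial_\zeta k&=\operatorname{Cov}\big(y,(y+\zeta)n\big)=\big\langle (y+k)(y+\zeta)\,n\big\rangle\\
&=\big\langle (y+k)^2\,n\big\rangle+(\zeta-k)\operatorname{Cov}(n,y)\ \ge\ 0 .
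\end{aligned} \tag{A.3}
$$

This proves the lemma. ∎

The second lemma concerns the adjusted volume. For $x>0$, put

$$
\lambda_v(x):=\lambda\big((2v-1)x\big),\qquad g_v(x):=x\,\Lambda\big((2v-1)x\big).
$$

We allow $\lambda\equiv0$ here. Since $\Lambda$ is continuous, equals $1$ at the origin, and is nonincreasing as one moves away from it, the set $I_v:=\{x>0:g_v(x)>0\}$ is a nonempty open interval with left endpoint $0$. On $I_v$, let $h_v:=g_v'/g_v$.

**Lemma A.2.** *Let $\lambda$ satisfy Assumption 4.1 or vanish identically. Then $h_v(x)-1/x$ is continuous and nonincreasing, so $h_v$ is strictly decreasing, and $h_v$ takes every positive value. If $\lambda\not\equiv0$, then $g_v$ has a unique maximizer $a_v\in I_v$, and $h_v(a_v)=0$.*

**Proof.** On $I_v$,

$$
h_v(x)=\frac1x-\frac{\chi\lambda_v'(x)}{\chi-(\chi-1)e^{\lambda_v(x)}} .
$$

The last fraction is continuous, with a nonnegative nondecreasing numerator and a positive nonincreasing denominator. This proves the monotonicity claims and shows that $h_v(0+)=\infty$.

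If $\lambda\equiv0$, then $h_v(x)=1/x$ on $(0,\infty)$, and we are done. Otherwise $\lambda_v$ grows at least linearly, by convexity. The upper bound in $g_v(x)\le xe^{-\lambda_v(x)}$ then tends to zero at both ends of $(0,\infty)$, so $g_v$ attains a positive maximum. Any maximizer $a_v$ is a zero of $h_v$ and is therefore unique. Finally, $h_v$ maps $(0,a_v)$ onto $(0,\infty)$. ∎

### Proof of assertion (i)

For $s>0$, let $\mathcal M(s,\lambda)$ denote the market of Section 2 with $N=1$ and with $s$ in place of $\sigma$. Dividing all orders and payoffs by $N^\beta$ turns the market with $N$ liquidity traders into $\mathcal M(\sigma N^{1/2-\beta},\lambda)$. It thus suffices to prove the following claim, whose case $\lambda\equiv0$ is used in (ii).

*If $\lambda$ satisfies Assumption 4.1 or vanishes identically, then $\mathcal M(s,\lambda)$ has exactly one equilibrium.*

**Step 1: the equilibrium conditions.** Against any price of the form (2.2), Section 2.1 shows that the payoff is positive exactly for the orders $z=(2v-1)x$ with $x\in I_v$. Hence maximizing over $\mathbb R$ is equivalent to maximizing over $\mathbb R_v$, optimal payoffs are positive, and only strategies $Z=(-x_0,x_1)$ with $x_v\in I_v$ need be considered.

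Fix such a strategy, let $P$ be its Bayesian price, and put $\zeta:=(x_0+x_1)/s$. In state $v$, write the noise as $W=(2v-1)sG$ with $G$ standard normal. Suppose that the insider orders $z=(2v-1)x$, and put $u:=(x-x_v)/s$. Then

$$
W+z-\tfrac12\big(Z(0)+Z(1)\big)=(2v-1)\,s\,\big(G+u+\tfrac\zeta2\big).
$$

By (2.2), $|v-P(W+z)|=m_\zeta(G+u)$, with $\rho=q$ if $v=0$ and $\rho=1/q$ if $v=1$. Write $M_v$ and $k_v$ for the corresponding functions of Lemma A.1. The payoff (2.1) equals $g_v(x)M_v(\zeta,u)$, and its logarithmic derivative in $x\in I_v$ is

$$
h_v(x)-\frac1s\,k_v\Big(\zeta,\frac{x-x_v}{s}\Big).
$$

By the two lemmas, this is strictly decreasing in $x$. Thus $x_v$ is globally optimal if and only if the derivative vanishes there. The equilibria are therefore exactly the solutions of

$$
h_v(x_v)=\frac{k_v(\zeta,0)}{s}\quad(v=0,1),\qquad x_0+x_1=s\zeta. \tag{A.4}
$$

**Step 2: a single crossing.** For each $\zeta>0$, Lemma A.2 shows that the first two equations have the unique solutions

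$$
x_v(\zeta):=h_v^{-1}\big(k_v(\zeta,0)/s\big).
$$

These functions are positive and continuous, and by (A.3) they are nonincreasing. Hence $s\zeta-x_0(\zeta)-x_1(\zeta)$ is continuous and strictly increasing. Comparing $x_v(\zeta)$ with $x_v(1)$ shows that it is negative for small $\zeta$ and positive for large $\zeta$. It has exactly one zero, which proves the claim. ∎

### Proof of assertion (ii)

Let $\tilde Z\in\mathbb R_0\times\mathbb R_1$ have midpoint $c$, and let $\tilde P:=\tilde P^\gamma_\infty(\tilde Z;\cdot)$. By (2.1) and (3.1), for $z\in\mathbb R_v$ we have $\tilde J^\gamma_\infty(\tilde P;z,v)=|z|\,L(z)\,D_v(z)$, where

$$
L(z)=\begin{cases}1,&\gamma<\beta,\\ \Lambda(z),&\gamma=\beta,\\ 1-\chi,&\gamma>\beta,\end{cases}
\qquad
D_v(z)=\begin{cases}|v-p|,&\gamma<1/2,\\ \mathbb E\,|v-P_1(\tilde Z;W+z)|,&\gamma=1/2,\\ \big|v-\mathbf 1_{\{z>c\}}-\frac12\mathbf 1_{\{z=c\}}\big|,&\gamma>1/2.\end{cases}
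$$

The last rows use, respectively, that $\lambda(z)\to\infty$ as $|z|\to\infty$, and that the expected price for $\gamma>1/2$ is $\mathbb P\{z+N^{1/2-\gamma}W>c\}$.

**Step 1: necessity.** The limiting payoff tends to $0$ as $z\to0$, so a nonzero maximal value must be positive. This excludes $\gamma>\beta$, where $L\le0$. It also excludes $\gamma>1/2$, where $\tilde Z(1)>c$ gives $D_1(\tilde Z(1))=0$. If $\gamma<\min\{\beta,1/2\}$, the payoff is $|z||v-p|$ and has no maximum. Only $\gamma=\min\{\beta,1/2\}$ remains.

**Step 2: existence and uniqueness.** If $\gamma=\beta<1/2$, the price is $p$ and the payoff is $|v-p|\,g_v(|z|)$. By Lemma A.2, there is exactly one limiting equilibrium, with $\tilde Z^*_\gamma=(-a_0,a_1)$.

If $\gamma=1/2\le\beta$, the prices and payoffs are those of $\mathcal M(\sigma,\lambda)$ when $\beta=1/2$, and those of $\mathcal M(\sigma,0)$ when $\beta>1/2$. By the proof of (i), each of these markets has exactly one equilibrium, its payoffs are positive, and restricting orders to $\mathbb R_v$ changes nothing. ∎

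### Proof of assertion (iii)

Here $a=a_0+a_1$, and the sizes $x_v:=N^{-\gamma}|Z_N^*(v)|$ solve (A.4) with $s^2=\sigma^2N^{1-2\gamma}$. Since $0<k_v<\zeta$,

$$
h_v(a_v)=0<h_v(x_v)<\frac{x_0+x_1}{s^2}.
$$

Thus $x_v<a_v$ for both values of $v$. As $h_v(x)-1/x$ is nonincreasing,

$$
0<\frac{a_v-x_v}{a^2}\le\frac1{x_v}-\frac1{a_v}\le h_v(x_v)-h_v(a_v)<\frac a{s^2}=\frac{a}{\sigma^2}N^{2\gamma-1}.
$$

The orders $Z_N^*(v)$ and $\tilde Z^*_\gamma(v)$ have the same sign, so (4.1) follows.

The function $t\mapsto(1+qe^t)^{-1}$ is $\frac14$-Lipschitz and equals $p$ at $0$. Since $|Z_N^*(1)\pm Z_N^*(0)|\le aN^\gamma$, formula (2.2) gives

$$
|P_N^*(y)-p|\le\frac{a}{4\sigma^2}\big(|y|N^{\gamma-1}+aN^{2\gamma-1}\big),
$$

which implies (4.2). At $y=\sqrt NW+Z_N^*(V)$ we have $|y|\le\sqrt N|W|+aN^\gamma$, so the right side is at most

$$
\frac a{4\sigma^2}\big(|W|N^{\gamma-\frac12}+2aN^{2\gamma-1}\big).
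$$

Together with $N^{2\gamma-1}\le N^{\gamma-1/2}$, this yields (4.3). ∎

## Appendix B. Details for Example 4.1

Here $\rho=1$ in both states. With $t=y+\zeta/2$, the weight $m_\zeta(y)\varphi(y)$ is proportional to the even function $e^{-t^2/2}/\cosh(\zeta t/2)$. Hence $\langle y\rangle=-\zeta/2$ at $u=0$, and (A.2) gives $k_v(\zeta,0)=\zeta/2$. Also $h_v(x)=1/x-2x$. System (A.4) forces $x_0=x_1=x$ with $1/x-2x=x/s^2$. Therefore $x=(2+s^{-2})^{-1/2}$, where $s^2=\sigma^2N^{1-2\beta}$. ∎
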